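\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\fast}{\texttt{SCvx-fast}\xspace}
\newcommand{\scvx}{\texttt{SCvx}\xspace}
\newcommand{\real}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\fast: A Short Convergence Proof under Slater's Condition and a Counterexample to the Superlinear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the \fast algorithm of Mao and A\c c\i kme\c se for optimal control with convex keep-out zones. Their paper states a global convergence theorem and a superlinear convergence theorem. The second is false as stated: we give a polynomial example that meets all of its hypotheses and converges only linearly, or even sublinearly. We then replace the original analysis by one elementary comparison inequality. For convex, possibly nonsmooth data, a feasible starting point, and Slater's condition on the convexified regions, it has three consequences. i) Every limit point solves the problem convexified at that point, where a limit of the computed normals is used at a corner. ii) If the iterates converge, the cost error after a step is of smaller order than the distance to the limit before it. iii) If the limit is also a sharp local minimizer, the convergence is superlinear. No linear independence condition is needed.
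\end{abstract}

\section{Introduction} \label{sec:intro}

Collision avoidance makes trajectory planning non-convex even when each obstacle is convex. A common remedy is to replace the obstacles by half-spaces, solve the resulting convex program, and repeat. Successive linearization in optimal control goes back at least to~\cite{rosen}, and the convex feasible set method of~\cite{liu} is a version for motion planning. In~\cite{mao2017}, each half-space is placed at the projection of the current iterate onto the obstacle. Mao and A\c c\i kme\c se~\cite{fast} extend that method to nonsmooth constraints under the name \fast. Assuming convex data, Slater's condition and the Linear Independence Constraint Qualification (LICQ), they state that it converges globally~\cite[Theorem~4.1]{fast} and superlinearly~\cite[Theorem~4.2]{fast}. Their argument uses three continuity lemmas for the first statement and four more lemmas for the second.

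Shorter arguments for global convergence are known in difference-of-convex programming. The closest is that of Lu~\cite[Theorem~3.4]{lu}, who takes a joint limit of iterates and subgradients and applies the error bound of Robinson~\cite{robinson}. Pang, Razaviyayn and Alvarado~\cite{pang} move a test point toward a Slater point and take two successive limits. We borrow both the joint limit and the move toward a Slater point. Those arguments give no rate.

Rates are usually obtained by a separate local analysis. For smooth problems, sequential convex programming is in general only linearly convergent, see~\cite{messerer}. Faster convergence of linearization methods at sharp minima is classical, see~\cite{womersley,burke}. For the trust-region algorithm \scvx, Luo, Elango and A\c c\i kme\c se~\cite{luo} found errors in the convergence proof and repaired it under hypotheses that imply sharpness. Their note concerns a different algorithm from the one studied here.

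Our simplification comes from the projection step. Among all hyperplanes supporting an obstacle, the one chosen by \fast leaves the current iterate the largest clearance. This gives a quantitative comparison between any two subproblems, from which the global theorem and the rate both follow in a few lines. We need no continuity of point-to-set mappings or value functions, no error bound theorem, no multipliers and no Taylor expansions. The contributions are:
\begin{itemize}
	\item A short proof of the global convergence theorem of~\cite{fast}, under its convexity and Slater assumptions and without LICQ. At a corner, where~\cite{fast} leaves the hyperplane unspecified, we use a limit of the computed ones, and we show that an arbitrary choice can fail.
	\item A counterexample to the superlinear convergence theorem of~\cite{fast}. That theorem therefore cannot be proved at its stated strength.
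	\item A proof of superlinear convergence, with nonsmooth data allowed, under the added hypothesis that the limit is a sharp local minimizer.
\end{itemize}

Sections~\ref{sec:prob} and~\ref{sec:algo} recall the problem and the algorithm. Section~\ref{sec:conv} contains the convergence proofs, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:conc} a summary.

\section{Problem Formulation} \label{sec:prob}

We work in the setting of~\cite{fast}. Unmarked norms are Euclidean.

\begin{problem} \label{prob:ocp}
	Optimal Control with Convex Keep-out Zones
	\begin{align*}
	\min \quad & J := \sum_{i=1}^{T}\phi(x_i,u_i) \\
	\text{subject to} \quad & x_{i+1}-x_i=f(x_i,u_i), \quad u_i\in U_i\subseteq\real^m, && i=1,\dots,T-1,\\
	& h(x_i)\geq 0, \quad x_i\in X_i\subseteq\real^n, && i=1,\dots,T.
	\end{align*}
\end{problem}

The last term of $J$ is understood to depend on $x_T$ only.

\begin{assumption}[\textbf{Convex data}] \label{asup:convex}
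	The sets $X_i$, $U_i$ are convex and compact. The function $\phi$ is continuous and convex. Each component of $f$ and $h$ is finite and convex on the whole space.
\end{assumption}

Collect the states and controls in a vector $y\in\real^N$, and let $Y$ be the product of the sets $X_i$ and $U_i$. Let $g(y)$ stack the defects $f(x_i,u_i)-x_{i+1}+x_i$, and let $q(y)\in\real^M$ stack $g(y)$ and all the $h(x_i)$. For a weight $\lambda\geq0$, the algorithm is applied to the penalty problem
\begin{equation} \label{eq:penalty}
\min_{y\in F}\; P(y):=J(y)+\lambda\|g(y)\|_1, \qquad F:=\{y\in Y \mid q(y)\geq0\}.
\end{equation}
The set $F$ is compact and $P$ is continuous. On $F$, the norm $\|g\|_1$ is the sum of the components of $g$. Hence $P$ is convex on every convex subset of $F$.

Each component $q_j$ defines a closed convex keep-out zone $K_j:=\{y\in\real^N \mid q_j(y)\leq0\}$. We take each $q_j$ to be negative somewhere, since otherwise its constraint excludes nothing and can be deleted.

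\section{The \fast Algorithm} \label{sec:algo}

\subsection{Project-and-Convexify}

For $z\in F$, let $\bar z_j$ be the projection of $z$ onto $K_j$. Given unit vectors $\nu=(\nu_1,\dots,\nu_M)$, call the pair $(z,\nu)$ \emph{admissible} if, for each $j$,
\begin{equation} \label{eq:admissible}
z-\bar z_j=\|z-\bar z_j\|\,\nu_j, \qquad \nu_j^\top(v-\bar z_j)\leq0 \quad \forall\, v\in K_j.
\end{equation}
If $z\notin K_j$, exactly one $\nu_j$ has these properties. If $z\in K_j$, then $q_j(z)=0$ and $\nu_j$ is any outer unit normal at $z$, for example a normalized subgradient of $q_j$. Thus there is a choice to make only when $z$ is a \emph{corner} of $K_j$, that is, a point with several outer unit normals. Projection onto $K_j$ is continuous, so the admissible pairs form a compact set.

An admissible pair determines affine functions and a compact convex region,
\begin{equation*}
l_j(y):=\nu_j^\top(y-\bar z_j), \qquad F_{z,\nu}:=\{y\in Y \mid l_j(y)\geq0,\ j=1,\dots,M\}.
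\end{equation*}
Up to positive factors, the $l_j$ are the linearizations of~\cite{fast}. So $F_{z,\nu}$ is the region called $F_z$ there, with the choice at corners made explicit.

\begin{lemma}[\textbf{Supporting half-spaces}] \label{lem:half}
	Let $(z,\nu)$ and $(z',\nu')$ be admissible, with affine functions $l_j$ and $l'_j$. Then $z\in F_{z,\nu}\subseteq F$, and
	\begin{equation} \label{eq:tilt}
	l_j(y)\geq l'_j(y)-\|\nu_j-\nu'_j\|\,\|y-z\| \qquad \forall\, y\in\real^N.
	\end{equation}
\end{lemma}
\begin{proof}
	We have $l_j(z)=\|z-\bar z_j\|\geq0$, so $z\in F_{z,\nu}$. If $q_j(y)<0$, then $y$ is interior to $K_j$, and~\eqref{eq:admissible} gives $l_j(y)<0$. Hence $F_{z,\nu}\subseteq F$. Finally, $l'_j\leq0$ on $K_j$, so
	\begin{equation*}
	l'_j(z)\leq l'_j(\bar z_j)+\|z-\bar z_j\|\leq l_j(z).
	\end{equation*}
	Thus the affine function $l_j-l'_j$ is nonnegative at $z$. Its gradient is $\nu_j-\nu'_j$, which gives~\eqref{eq:tilt}.
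\end{proof}

\subsection{The Successive Procedure}

As in the convergence analysis of~\cite{fast}, the iteration starts from a point $z^{(0)}\in F$. How that point is found plays no role here. At step $k$, the algorithm takes an admissible pair $(z^{(k)},\nu^{(k)})$, with affine functions $l_j^{(k)}$, and computes
\begin{equation} \label{eq:step}
z^{(k+1)}\in\operatorname{argmin}\{P(y) \mid y\in F_{z^{(k)},\nu^{(k)}}\}.
\end{equation}
Ties among normals or minimizers may be broken arbitrarily. By Lemma~\ref{lem:half}, every step is well defined, and
\begin{equation} \label{eq:descent}
z^{(k)}\in F, \qquad P(z^{(k+1)})\leq P(z^{(k)}) \qquad \forall\, k.
\end{equation}

\section{Convergence Analysis} \label{sec:conv}

\subsection{Global Convergence}

We use one constraint qualification.

\begin{assumption}[\textbf{Slater's condition}] \label{asup:slater}
	For each admissible pair, some $w\in Y$ satisfies $l_j(w)>0$ for all $j$.
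\end{assumption}

In~\cite{fast}, the convexified regions are assumed to have interior points, and any such point serves as $w$. The form above also allows $Y$ to have empty interior, as it does when an endpoint is prescribed. The other qualification in~\cite{fast} is LICQ, which asks that the generalized Jacobian of $q$ have rank $M$ on $F$. We do not use it.

Both theorems of this section come from the following estimate.

\begin{lemma}[\textbf{Comparison inequality}] \label{lem:compare}
	Let Assumptions~\ref{asup:convex} and~\ref{asup:slater} hold. Suppose that $(z^{(k)},\nu^{(k)})\to(z^*,\nu^*)$ along a subsequence, and put $\epsilon_k:=\max_j\|\nu_j^{(k)}-\nu_j^*\|$. For each $y\in F_{z^*,\nu^*}$ there is a constant $C$ such that
	\begin{equation} \label{eq:compare}
	P(z^{(k+1)})\leq P(y)+C\,\epsilon_k\,\|y-z^{(k)}\|
	\end{equation}
	for all large $k$ in the subsequence.
\end{lemma}
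\begin{proof}
	The limit pair is admissible. Let $w$ be its Slater point. There is a $\sigma>0$ such that, for large $k$ in the subsequence, $l_j^{(k)}(w)\geq\sigma$ for all $j$ and $t:=\epsilon_k\|y-z^{(k)}\|/\sigma\leq1$. Inequality~\eqref{eq:tilt} gives $l_j^{(k)}(y)\geq-\sigma t$, so
	\begin{equation*}
	l_j^{(k)}\big((1-t)y+tw\big)\geq-(1-t)\sigma t+t\sigma\geq0.
	\end{equation*}
	Hence $(1-t)y+tw$ is feasible in~\eqref{eq:step}. Since $P$ is convex on $F_{z^*,\nu^*}$,
	\begin{equation*}
	P(z^{(k+1)})\leq P(y)+t\,\big(P(w)-P(y)\big).
	\end{equation*}
	Take $C=|P(w)-P(y)|/\sigma$.
\end{proof}

\begin{theorem}[\textbf{Global convergence}] \label{thm:global}
	Let Assumptions~\ref{asup:convex} and~\ref{asup:slater} hold, and let $z^{(0)}\in F$. The iterates stay in $F$ and have a limit point. Every limit point $z^*$ satisfies $P(z^{(k)})\downarrow P(z^*)$ and belongs to a limit point $(z^*,\nu^*)$ of the pairs $(z^{(k)},\nu^{(k)})$. For every such $\nu^*$,
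	\begin{equation} \label{eq:fixed}
	P(z^*)=\min\{P(y) \mid y\in F_{z^*,\nu^*}\}.
	\end{equation}
\end{theorem}
\begin{proof}
	Everything except~\eqref{eq:fixed} follows from~\eqref{eq:descent}, compactness and the continuity of $P$. Passing to the limit in~\eqref{eq:compare} gives $P(z^*)\leq P(y)$ for all $y\in F_{z^*,\nu^*}$, and this set contains $z^*$.
\end{proof}

\begin{remark}
	Equation~\eqref{eq:fixed} is the conclusion of~\cite[Theorem~4.1]{fast}. Unless $z^*$ is a corner of some $K_j$, there is only one admissible $\nu^*$. At a corner, \eqref{eq:fixed} can fail for other admissible normals, see Section~\ref{sec:corner}.
\end{remark}

\subsection{Superlinear Convergence}

A point $z^*\in F$ is a \emph{sharp local minimizer} of~\eqref{eq:penalty} if there is a $\gamma>0$ with
\begin{equation} \label{eq:sharp}
P(y)-P(z^*)\geq\gamma\|y-z^*\| \qquad \text{for all } y\in F \text{ near } z^*.
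\end{equation}

\begin{theorem}[\textbf{Superlinear convergence at sharp minimizers}] \label{thm:rate}
	Let Assumptions~\ref{asup:convex} and~\ref{asup:slater} hold, let $z^{(0)}\in F$, and suppose that $z^{(k)}\to z^*$. Then
	\begin{equation} \label{eq:cost}
	0\leq P(z^{(k+1)})-P(z^*)=o(\|z^{(k)}-z^*\|).
	\end{equation}
	If $z^*$ is also a sharp local minimizer, then $\|z^{(k+1)}-z^*\|=o(\|z^{(k)}-z^*\|)$.
\end{theorem}
\begin{proof}
	Nonnegativity follows from~\eqref{eq:descent}. Suppose that, for some $c>0$, we have $P(z^{(k+1)})-P(z^*)>c\|z^{(k)}-z^*\|$ for infinitely many $k$. Along a subsequence of these $k$ the normals converge, and~\eqref{eq:compare} with $y=z^*$ gives a contradiction once $C\epsilon_k\leq c$. This proves~\eqref{eq:cost}. For the last claim, combine~\eqref{eq:cost} with~\eqref{eq:sharp} at $y=z^{(k+1)}$.
\end{proof}

\begin{remark}
	No derivatives are needed because~\eqref{eq:tilt} takes the place of a first-order expansion. Used in this way, it is a geometric form of the semismoothness of convex functions~\cite{mifflin}.
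\end{remark}

\section{Counterexamples} \label{sec:ex}

\subsection{Linear and Sublinear Convergence}

Theorem~4.2 of~\cite{fast} asserts the last conclusion of Theorem~\ref{thm:rate} under LICQ, without assuming~\eqref{eq:sharp}. The following problem refutes it.

\begin{problem} \label{prob:disk}
	Single Integrator Outside a Disk

	Fix $\kappa\geq1$ and write $x=(a,b)\in\real^2$. In Problem~\ref{prob:ocp}, take $T=2$, $X_1=X_2=[-2,2]^2$, $U_1=[-5,5]^2$, and
	\begin{equation*}
	f(x,u)=u, \qquad h(x)=\|x\|^2-1, \qquad \phi(x,u)=\phi(x)=a^2+\kappa b^2+b^4.
	\end{equation*}
\end{problem}

Here $y=(x_1,x_2,u_1)$, $g(y)=x_1-x_2+u_1$ and $P(y)=\phi(x_1)+\phi(x_2)+\lambda\|g(y)\|_1$.

\begin{theorem}[\textbf{Failure of the superlinear rate}] \label{thm:counter}
	Problem~\ref{prob:disk} satisfies Assumption~\ref{asup:convex} and LICQ, and all of its convexified regions have interior points. For any $\lambda>0$, the iterates from $z^{(0)}=((1,1),(1,1),0)$ are uniquely determined. They converge to the global minimizer $z^*=((1,0),(1,0),0)$, and
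	\begin{equation*}
	\lim_{k\to\infty}\frac{\|z^{(k+1)}-z^*\|}{\|z^{(k)}-z^*\|}=\frac1\kappa.
	\end{equation*}
	In particular, every number in $(0,1]$ occurs as the limiting ratio.
\end{theorem}
\begin{proof}
	\textbf{Hypotheses}: Convexity of the data is clear. The Jacobian of $q$ is
	\begin{equation*}
	\begin{pmatrix} I & -I & I\\ 2x_1^\top & 0 & 0\\ 0 & 2x_2^\top & 0 \end{pmatrix},
	\end{equation*}
	which has rank $M=4$ on $F$, where $x_1,x_2\neq0$. Convexification leaves the affine constraints $g\geq0$ unchanged. So if $e_1,e_2$ are the unit vectors along the two states of $z\in F$, then
	\begin{equation*}
	F_{z,\nu}=\{y\in Y \mid g(y)\geq0,\ e_1^\top x_1\geq1,\ e_2^\top x_2\geq1\}.
	\end{equation*}
	The point $(\tfrac32e_1,\tfrac32e_2,(4,4))$ is interior to this set. Since $\phi(x)\geq\|x\|^2$, we have $P\geq2=P(z^*)$ on $F$.

	\textbf{Iterates}: We show by induction that $z^{(k)}=(\xi_k,\xi_k,0)$, where
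	\begin{equation*}
	\xi_k=(a_k,b_k)=r_k(\cos\theta_k,\sin\theta_k), \qquad 0<\theta_k\leq\pi/4, \quad 1\leq r_k\leq\sqrt2.
	\end{equation*}
	This holds for $k=0$. Given $\xi_k$, let $\xi_{k+1}$ be the unique minimizer of the strongly convex function $\phi$ on the half-plane $a\cos\theta_k+b\sin\theta_k\geq1$. The gradient of $\phi$ vanishes only at the origin. Hence $\xi_{k+1}$ lies on the boundary line, and for some $\mu>0$,
	\begin{equation*}
	\tfrac12\nabla\phi(\xi_{k+1})=\big(a_{k+1},\ b_{k+1}(\kappa+2b_{k+1}^2)\big)=\mu\,(\cos\theta_k,\sin\theta_k).
	\end{equation*}
	It follows that $a_{k+1},b_{k+1}>0$ and
	\begin{equation} \label{eq:recursion}
	\tan\theta_{k+1}=\frac{\tan\theta_k}{\kappa+2b_{k+1}^2}, \qquad r_{k+1}=\frac1{\cos(\theta_k-\theta_{k+1})}.
	\end{equation}
	Thus $0<\theta_{k+1}<\theta_k$ and $1\leq r_{k+1}\leq\sqrt2$. The point $(\xi_{k+1},\xi_{k+1},0)$ is therefore feasible in~\eqref{eq:step}. It minimizes each of the three terms of $P$ there, and since $\lambda>0$ no other point does. So it equals $z^{(k+1)}$.

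	\textbf{Rate}: The angles decrease to some $\theta_\infty\geq0$, and $b_k\geq\sin\theta_\infty$. If $\theta_\infty$ were positive, \eqref{eq:recursion} would force $\tan\theta_k\to0$ geometrically, a contradiction. Hence $\theta_k\to0$ and $b_k\to0$. Now~\eqref{eq:recursion} gives $\theta_{k+1}/\theta_k\to1/\kappa$ and $r_k-1=O(\theta_{k-1}^2)=O(\theta_k^2)$. Consequently $a_k-1=O(\theta_k^2)$ and $b_k/\theta_k\to1$. Therefore $\|z^{(k)}-z^*\|/\theta_k\to\sqrt2$, and the claim follows.
\end{proof}

Without the term $b^4$, the iteration is the classical inverse power method for the matrix $\operatorname{diag}(1,\kappa)$, up to scaling; see e.g.~\cite{hein} for its variational form. The quartic term is included to produce the sublinear case $\kappa=1$.

\begin{remark}
	The argument of~\cite{fast} depends on its Lemma~4.6. Applied to $z^*$ and $z^{(k)}$, that lemma asserts $P(z^{(k+1)})-P(z^*)\geq\gamma\|z^{(k)}-z^*\|$. In the example the left side is $O(\theta_k^2)$ and the right side has order $\theta_k$, so the lemma is false. The proof of Lemma~4.7 there invokes it as a linear growth bound of the form~\eqref{eq:sharp}. This is the property that Theorem~\ref{thm:rate} makes a hypothesis.
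\end{remark}

\subsection{The Normal at a Corner} \label{sec:corner}

In Problem~\ref{prob:disk}, replace the disk by its upper half, taking $h(x)=\max\{\|x\|^2-1,\,-b\}$. LICQ still holds, because $h$ takes negative values and so has no zero subgradient where $h\geq0$. Each convexified state constraint has the form $e^\top x\geq c$ with $\|e\|=1$ and $c\leq1$, so interior points are obtained as before. The iterates are also unchanged, since each $\xi_k$ projects onto the smooth part of the circular arc.

Their limit $(1,0)$ is now a corner, and the normal $(0,-1)$ is admissible there for both states. The resulting region contains the segment from $z^*$ to the origin, and $P(0)=0<2=P(z^*)$. Thus~\eqref{eq:fixed} fails for this choice of normals, and $z^*$ is not a local minimizer of $P$ on $F$. The global theorem can therefore hold only for suitably chosen normals, such as those of Theorem~\ref{thm:global}. The same distinction between some and all subgradients appears in~\cite{liu,pang}.

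\section{Conclusions} \label{sec:conc}

For convex data, a feasible start and Slater's condition, the analysis of \fast reduces to inequality~\eqref{eq:compare}. Passing to the limit in it shows that each limit point solves its own subproblem, formed with limiting normals. Evaluating it at the limit of a convergent run gives a superlinear rate when that limit is a sharp local minimizer. The sharpness hypothesis cannot simply be dropped: under the assumptions of~\cite{fast} alone, convergence can be linear with any ratio in $(0,1)$, or sublinear.

\end{document}
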